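# The Multi-Integer Set Cover and the Graded Cut Problem: The Factor $e$ Is Optimal under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**In the *multi-integer set cover* problem each set has a demand and must contain an element whose capacity is at least that demand. The total weighted capacity is to be minimized. Geometric grouping gives an $e\rho$-approximation whenever the set cover instances obtained by thresholding the demands have a $\rho$-approximation. Hochbaum and Levin showed that for vertex cover the factor $e$ can be dropped. We prove, assuming the unique games conjecture, that in general it cannot even be reduced. A ratio of $e-\varepsilon$ is NP-hard even when every thresholded instance has an integral linear program. The same holds for the minimum $s$-$t$ cut problem when edges have grades and the demand of a path is its lowest grade. For every fixed set of demand values, the best possible ratio in these two problems is that of optimally tuned grouping. Under the same assumption, grades raise the approximation threshold of directed multiway cut from $2$ to exactly $2e$. For every finite set of clause types whose deletion problem has a constant approximation ratio, grades either leave the threshold unchanged or multiply it by exactly $e$.**

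**Keywords:** approximation algorithms; hardness of approximation; set cover; minimum cut; geometric grouping; unique games

## 1. INTRODUCTION

The input to the *multi-integer set cover* problem (MISC) [9] is a ground set $V$ with non-negative weights $w_v$ and a collection of subsets of $V$, each set $S$ having a positive demand $d(S)$. An *allocation* gives each element a capacity $c_v\ge0$ and costs $\sum_v w_vc_v$. It is feasible if every set $S$ contains an element of capacity at least $d(S)$. We seek a feasible allocation of minimum cost. When all sets have two elements this is the *facility terminal cover* problem (FTC) of Xu et al. [21].

Let the demands belong to $D=\{d_1<\dots<d_L\}$, and let $d_0=0$. We may restrict capacities to $D\cup\{0\}$. *Level* $\tau$ is the family $\mathcal S_\tau$ of sets of demand at least $d_\tau$. An allocation *serves* level $\tau$ if the elements of capacity at least $d_\tau$ meet every set in $\mathcal S_\tau$. It is feasible exactly when it serves all levels. Thus MISC asks for nested solutions to $L$ set cover instances. A level is *ideal* if the polyhedron of its fractional covers has integral vertices, in which case its set cover instance is solved by linear programming.

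In FTC the edges of a graph carry demands and every edge must be covered. The same data make sense when paths must be covered. In the *graded cut* problem we are given an undirected graph with terminals $s$ and $t$, and each edge has a weight and a *grade* in $D$. The elements are the edges, the sets are the $s$-$t$ paths, and the demand of a path is its lowest grade. One may think of a threat of strength $d$ that travels only on edges of grade at least $d$ and is stopped by a barrier of height at least $d$. Each level is an ordinary minimum cut problem, and is ideal.

The standard way to handle demands is to group them geometrically, with a random shift, and to solve one ordinary instance per group. This loses a factor of $e$, the base of the natural logarithm. It gave a $2e$-approximation for FTC [21], and it has been applied to multicast trees [2] and to max coloring [6]. Ahmed et al. [1] optimized the choice of groups for multi-level Steiner trees. The constant $e$ is also the optimal randomized ratio for online bidding [4]. This limits grouping, but it does not exclude better algorithms of another kind.

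For FTC there is such an algorithm. Hochbaum and Levin [9] gave a $\Delta$-approximation for MISC, where $\Delta$ is the largest size of a set, and hence a $2$-approximation for FTC. Koufogiannakis and Young [15] obtained the ratio $\Delta$ for much more general covering constraints. For fixed $\Delta\ge 2$ this ratio is optimal under the unique games conjecture (UGC) already without demands [14]. So in this case demands cost nothing. The question is whether this is typical, or whether demands can make a covering problem harder, and by how much.

We show that they can make it harder by the full factor $e$. The *threshold* of a problem is the infimum of the ratios achievable in polynomial time. All statements about thresholds assume the UGC [12] and P $\ne$ NP. A proof of the UGC has recently been announced [20], but we keep it as an assumption. Let $\gamma(D)$ be the ratio of optimally tuned grouping, defined in Section 2. Its supremum over $D$ is $e$. Our contributions are the following.

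1. For every fixed $D$, graded cut has threshold exactly $\gamma(D)$, and so does MISC with explicitly listed sets and ideal levels. With unrestricted demands both thresholds are $e$. The natural linear program has the same integrality gap, unconditionally.
2. Grades multiply the known thresholds of terminal cut problems by exactly $e$. Three-terminal multiway cut goes from $12/11$ to $12e/11$, directed multicut with $k$ pairs from $k$ to $ek$, and directed multiway cut from $2$ to $2e$. The last of these contains FTC, so the ratio $2e$ that was improved in [9] is optimal for this generalization.
3. For deletion problems on Boolean clauses there is a dichotomy. Whenever the problem is nontrivial and has a constant ratio, grades multiply its threshold by $e$ if implications are allowed, and leave it unchanged otherwise.

The main new ingredient is an inequality on a lattice (Lemma 2). It says that cuts for different levels can share edges only in the way grouping makes them share. The passage from such an inequality to hardness follows the method of Manokaran et al. [17] and Ene et al. [5], with the test of Khot et al. [13]. The closest hardness result we know is that of Lee [16], who proved the threshold $k$ for directed multicut with $k$ pairs. There the $k$ cut problems are unrelated. Here they are nested, and a cut for a lower level is valid at all higher levels.

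Our lower bounds use grades on edges, and the sets in our explicit instances grow as the ratio approaches $e$. We do not settle the case of balanced hypergraphs, cut problems with demands only on the terminals, or the multi-level Steiner tree problem.

We write $[k]=\{1,\dots,k\}$, and vectors are in boldface. All data are rational, except that we allow weight $\infty$ for an element that may not receive positive capacity. In the reductions it can be replaced by a sufficiently large number.

Section 2 describes the grouping algorithm. Section 3 proves the lattice inequality and the integrality gap. Section 4 proves the hardness of graded cut and of MISC, and Section 5 treats cut problems and clause deletion.

## 2. FORMULATION AND THE GROUPING ALGORITHM

Let $x_{v\tau}$ indicate that $c_v\ge d_\tau$. Relaxing integrality gives

$$
\begin{array}{llll}
&\min&\sum_{v}w_v\sum_{\tau}(d_\tau-d_{\tau-1})x_{v\tau}&\\
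\text{(LP)}&\text{subject to}&\sum_{v\in S}x_{v\tau}\ge1&\tau\in[L],\ S\in\mathcal S_\tau\\
&&1\ge x_{v1}\ge\dots\ge x_{vL}\ge0&v\in V.
\end{array}
$$

The material in this section is essentially known [1, 2, 21]. We need it in the following form.

The grouping algorithm:

**Step 1:** For each $\sigma\in[L]$ compute a cover $C_\sigma$ of $\mathcal S_\sigma$.

**Step 2:** By dynamic programming, partition $[L]$ into intervals $[\sigma,\tau]$ so as to minimize $\sum d_\tau w(C_\sigma)$.

**Step 3:** For each interval $[\sigma,\tau]$, raise the capacities in $C_\sigma$ to at least $d_\tau$.

The output is feasible, because $C_\sigma$ covers every level in $[\sigma,\tau]$.

For $\mathbf a=(a_1,\dots,a_L)\ge0$ put $A_\sigma=a_\sigma+\dots+a_L$. Let $g_j(\mathbf a)$ be the minimum of $\sum A_\sigma d_\tau$ over partitions of $[j]$ into intervals $[\sigma,\tau]$, with $g_0=0$. Define
$$\gamma(D)=\max\Big\{g_L(\mathbf a):\ \mathbf a\ge0,\ \sum_h a_hd_h=1\Big\}.$$
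For $D=[L]$ this is the constant computed in [1]. It equals $4/3$ for $L=2$ and $3/2$ for $L=3$.

**Lemma 1.** *The supremum of $\gamma(D)$ over all finite sets $D$ is $e$.*

**Proof.** Choose $U$ uniformly in $[0,1]$ and group the demands by the intervals $(e^{i-1+U},e^{i+U}]$, $i\in\mathbb Z$. In the resulting sum, the coefficient of $a_h$ is at most the sum of $e^{i+U}$ over all $i$ with $e^{i-1+U}<d_h$. Its expectation is $\int_{-\infty}^{1+\ln d_h}e^x\,dx=ed_h$. Hence $\gamma(D)\le e$.

Now take $q>1$, $d_h=q^h$ and $A_\sigma=q^{-\sigma}$. Then $\sum_h a_hd_h=1+(L-1)(1-1/q)$. An interval of $k$ levels costs $q^{k-1}\ge(ek\ln q)/q$. Therefore
$$\gamma(D)\ge \frac{eL\ln q}{q+(L-1)(q-1)},$$
which tends to $e$ when $L\to\infty$ and then $q\to1$. ∎

Suppose that Step 1 uses a $\rho$-approximation, and let $a_h$ be the weight of the elements of capacity $d_h$ in an optimal allocation. Then $w(C_\sigma)\le\rho A_\sigma$, so the output costs at most $\rho g_L(\mathbf a)\le\rho\gamma(D)\sum_ha_hd_h$. If the levels are ideal, the same argument applies with $\rho=1$ and $A_\sigma=\sum_vw_vx_{v\sigma}$ for an optimal solution of (LP). This proves the following theorem.

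**Theorem 1.** *A $\rho$-approximation for the set cover instance of every level gives a $\rho\gamma(D)$-approximation for* MISC. *If all levels are ideal, the integrality gap of* (LP) *is at most $\gamma(D)$.*

From now on we fix $D$, write $\gamma=\gamma(D)$, and let $\mathbf a$ be a rational maximizer in the definition of $\gamma$. The *price* of level $\tau$ is $y_\tau=g_\tau(\mathbf a)-g_{\tau-1}(\mathbf a)$, and $y(J)=\sum_{\tau\in J}y_\tau$. Removing the last level from a partition does not increase its cost, and $g_\tau\le g_{\sigma-1}+A_\sigma d_\tau$. Hence
$$y_\tau\ge0,\qquad y([L])=\gamma,\qquad y_\sigma+\dots+y_\tau\le A_\sigma d_\tau\quad(\sigma\le\tau).\tag{1}$$

## 3. A LATTICE INEQUALITY AND THE INTEGRALITY GAP

Let $B$ and $N$ be positive integers, and put $M=LB+N$ and $\beta=d_L/(Bd_1)$. For $\mathbf n\in\mathbb Z_{\ge0}^L$ write $|\mathbf n|=n_1+\dots+n_L$ and
$$p_\tau(\mathbf n)=(n_1,\dots,n_{\tau-1},\ n_\tau+\dots+n_L).$$
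Let $\mathbf u_h$ be the $h$th unit vector, and let $\Lambda$ be the set of $\mathbf n$ with $|\mathbf n|\le M$. Among the points of $\Lambda$ with $n_1,\dots,n_{L-1}<B$, let

- $Q$ be those with $LB\le|\mathbf n|<M$,
- $Q^-$ be those with $|\mathbf n|=LB$,
- $Q^+$ be those with $|\mathbf n|=M$.

Then $|Q|=NB^{L-1}$ and $|Q^-|=|Q^+|=B^{L-1}$.

**Lemma 2.** *For each $\tau\in[L]$ let $F_\tau:\Lambda\to\{0,1\}$ depend only on $p_\tau(\mathbf n)$. For $\mathbf n\in Q$ and $h\in[L]$, let $\kappa(\mathbf n,h)$ be the largest $d_\tau$ with $F_\tau(\mathbf n+\mathbf u_h)\ne F_\tau(\mathbf n)$, or $0$ if there is none. Then*
$$\sum_\tau y_\tau\Big(\sum_{\mathbf n\in Q^+}F_\tau(\mathbf n)-\sum_{\mathbf n\in Q^-}F_\tau(\mathbf n)\Big)\le(1+\beta)\sum_{\mathbf n\in Q}\sum_ha_h\,\kappa(\mathbf n,h).\tag{2}$$

**Proof.** Write $\partial_hF(\mathbf n)=F(\mathbf n+\mathbf u_h)-F(\mathbf n)$. Let $Z_\sigma$ be the set of $\mathbf n\in Q$ for which $\sigma$ is the smallest index with $\partial_LF_\sigma(\mathbf n)\ne0$. Telescoping in direction $\mathbf u_L$ shows that the left side of (2) equals $\sum_\sigma Y_\sigma$, where
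$$Y_\sigma=\sum_{\tau\ge\sigma}y_\tau\sum_{\mathbf n\in Z_\sigma}\partial_LF_\tau(\mathbf n).$$

We use two facts. First, $p_\sigma$ determines $p_\tau$ for $\tau\le\sigma$, so whether a point of $Q$ lies in $Z_\sigma$ depends only on $p_\sigma(\mathbf n)$. Second, $p_\sigma(\mathbf n+\mathbf u_h)=p_\sigma(\mathbf n+\mathbf u_L)$ for $h\ge\sigma$. Hence $\kappa(\mathbf n,h)\ge d_\sigma$ for $\mathbf n\in Z_\sigma$ and $h\ge\sigma$, and so
$$|Z_\sigma|\le\frac1{d_1}\sum_{\mathbf n\in Z_\sigma}\kappa(\mathbf n,h)\qquad(h\ge\sigma).\tag{3}$$

Fix $\sigma\le h<L$. The set $Q$ splits into *rows* $\mathbf n^0,\dots,\mathbf n^{B-1}$, where $n^0_h=0$ and $\mathbf n^{j+1}=\mathbf n^j+\mathbf u_h-\mathbf u_L$. Since $p_\sigma$ is constant on a row, $Z_\sigma$ is a union of $|Z_\sigma|/B$ rows. On a row we have $\mathbf n^{j+1}+\mathbf u_L=\mathbf n^j+\mathbf u_h$. So for every $\tau$,
$$\sum_{j=0}^{B-1}\big(\partial_LF_\tau(\mathbf n^j)-\partial_hF_\tau(\mathbf n^j)\big)=F_\tau(\mathbf n^0+\mathbf u_L)-F_\tau(\mathbf n^{B-1}+\mathbf u_h)\le1.$$
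Also, $\partial_hF_\tau(\mathbf n)\neq0$ implies $\kappa(\mathbf n,h)\ge d_\tau$. Summing over the rows of $Z_\sigma$ gives
$$\sum_{\mathbf n\in Z_\sigma}\partial_LF_\tau(\mathbf n)\le\frac{|Z_\sigma|}B+\big|\{\mathbf n\in Z_\sigma:\kappa(\mathbf n,h)\ge d_\tau\}\big|.\tag{4}$$
For $h=L$, inequality (4) is immediate.

Multiply (4) by $y_\tau$ and sum over $\tau\ge\sigma$. By (1), the levels $\tau\ge\sigma$ with $d_\tau\le\kappa(\mathbf n,h)$ have total price at most $A_\sigma\kappa(\mathbf n,h)$, and all levels $\tau\geq\sigma$ together have price at most $A_\sigma d_L$. With (3) we obtain
$$Y_\sigma\le(1+\beta)A_\sigma\sum_{\mathbf n\in Z_\sigma}\kappa(\mathbf n,h)\qquad\text{for every }h\ge\sigma.$$
If $A_\sigma>0$, average this over $h\ge\sigma$ with weights $a_h/A_\sigma$. If $A_\sigma=0$, it says that $Y_\sigma\le0$. In both cases
$$Y_\sigma\le(1+\beta)\sum_{\mathbf n\in Z_\sigma}\sum_ha_h\kappa(\mathbf n,h).$$
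The sets $Z_\sigma$ are disjoint, so summing over $\sigma$ proves (2). ∎

Consider the following graded cut instance on $\Lambda\cup\{s,t\}$, with $N>LB$.

- For $\mathbf n\in Q$ and $h\in[L]$, an edge of weight $a_h/B^{L-1}$ and grade $d_L$ joins $\mathbf n$ to $\mathbf n+\mathbf u_h$.
- Any two points with the same $p_\tau$ are joined by an edge of infinite weight and grade $d_\tau$.
- Edges of infinite weight and grade $d_L$ join $s$ to $Q^-$ and $Q^+$ to $t$.

Given a feasible allocation, let $F_\tau$ be $0$ exactly on the points reachable from $s$ along edges of grade at least $d_\tau$ and capacity less than $d_\tau$. Then $F_\tau$ depends only on $p_\tau$, is $0$ on $Q^-$, and is $1$ on $Q^+$. The edge from $\mathbf n$ to $\mathbf n+\mathbf u_h$ has capacity at least $\kappa(\mathbf n,h)$. By Lemma 2 the cost is at least $\gamma/(1+\beta)$.

On the other hand, along a path of level $\tau$ the quantity $n_\tau+\dots+n_L$ rises from at most $LB$ to at least $N$. It changes only on edges in a direction $h\ge\tau$, and then by one. So (LP) has a feasible solution that gives each edge in direction $h$ the value $1/(N-LB)$ for $\tau\le h$, and is $0$ elsewhere. Its cost is $N/(N-LB)$. Letting $N$ and then $B$ grow, and using Theorem 1, we obtain the following.

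**Theorem 2.** *The supremum of the integrality gap of* (LP) *over graded cut instances with grades in $D$ is exactly $\gamma(D)$.*

## 4. THE HARDNESS OF APPROXIMATION

We use the UGC in the following standard form [12, 14]. For every $\delta>0$ there is an $R$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. In a *yes* instance some labeling satisfies at least a $1-\delta$ fraction of the edges. In a *no* instance no labeling satisfies more than a $\delta$ fraction.

We also use the Majority Is Stablest theorem [18, Theorem 4.4]. Let $\mathbf x$ be uniform in $[M]^R$, and obtain $\mathbf x'$ by resampling each coordinate independently with probability $\zeta\in(0,1)$. For all $M$, $\zeta$ and $\xi>0$ there are $r$ and $\nu>0$, independent of $R$, with the following property. If $f:[M]^R\to[0,1]$ has mean $m$ and all its degree-$r$ influences are at most $\nu$, then
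$$\mathbb E f(\mathbf x)f(\mathbf x')\le\Pr[\mathcal G\le\theta,\ \mathcal G'\le\theta]+\xi.$$
Here $\mathcal G,\mathcal G'$ are standard normal variables with correlation $1-\zeta$, and $\Pr[\mathcal G\le\theta]=m$. Degree-$r$ influences are convex in $f$, and their sum is at most $r$.

The next lemma is a version of the test in [13, 17]. We include the proof for completeness.

**Lemma 3.** *For all $M\ge2$ and $\eta\in(0,1)$ there are constants $\delta$ and $W_0$ as follows. From a unique game with parameter $\delta$ one can construct, in polynomial time, an edge-weighted graph $H$ on $X=\mathcal V\times[M]^R$ of total weight at most $W_0$ with these properties.*

*(a) In the yes case there is a labeling $\ell$ such that the edges whose ends receive different values under $(v,\mathbf x)\mapsto x_{\ell(v)}$ weigh at most $\eta$.*

*(b) In the no case, let $f:X\to\{0,1\}$ cut edges of total weight at most $1/\eta$, and put $m_v=\mathbb E_{\mathbf x}f(v,\mathbf x)$. Then $\mathbb E_v\min(m_v,1-m_v)\le\eta$.*

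**Proof.** Let $\zeta\le 1/2$ be small and put $W_0=\eta/(2\zeta)$. Choose a random $u\in\mathcal U$, two independent random neighbors $v,v'$ of $u$, and $\mathbf x,\mathbf x'$ as above. Join $(v,\mathbf x\circ\pi_{uv})$ to $(v',\mathbf x'\circ\pi_{uv'})$, with weight $W_0$ times the probability of this outcome. In the yes case the edges in (a) weigh at most $W_0(\zeta+2\delta)$. This is at most $\eta$ for $\delta\le\zeta/2$.

For (b), let $f_u(\mathbf x)=\mathbb E_{v\sim u}f(v,\mathbf x\circ\pi_{uv})$, and let $m_u$ be its mean. Given $u$, the random edge is cut with probability $2(m_u-\mathbb Ef_u(\mathbf x)f_u(\mathbf x'))$.

If $m\in[\eta/4,1-\eta/4]$, then $\Pr[\mathcal G\le\theta<\mathcal G']\ge2C_\eta\sqrt\zeta$ for a constant $C_\eta>0$ depending only on $\eta$. Indeed, write $\mathcal G'=(1-\zeta)\mathcal G+\sqrt{2\zeta-\zeta^2}\,\mathcal G''$ with $\mathcal G''$ an independent standard normal. The event occurs whenever $\theta-\sqrt\zeta\le\mathcal G\le\theta$ and $\mathcal G''>|\theta|+2$. Take $r$ and $\nu$ for $\xi=C_\eta\sqrt\zeta$.

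Call $u$ *influential* if $f_u$ has a degree-$r$ influence above $\nu$. If $u$ is not influential and $m_u\in[\eta/4,1-\eta/4]$, then its edge is cut with probability at least $2C_\eta\sqrt\zeta$. The overall probability of a cut is at most $1/(\eta W_0)=2\zeta/\eta^2$. So such vertices $u$ form at most a $\sqrt\zeta/(C_\eta\eta^2)$ fraction of $\mathcal U$. Fix $\zeta$ so that this is at most $\eta/4$.

Label each influential $u$ by a coordinate of influence above $\nu$. Label each $v$ by a random coordinate among the at most $2r/\nu$ whose degree-$r$ influence in $f(v,\cdot)$ is at least $\nu/2$, if there are any. By convexity, for at least a $\nu/2$ fraction of the neighbors of an influential $u$, this list contains the matching label. So each influential $u$ has, in expectation, at least a $\nu^2/(4r)$ fraction of its edges satisfied. The influential vertices therefore form at most a $4r\delta/\nu^2$ fraction of $\mathcal U$, which is at most $\eta/4$ for small $\delta$.

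It follows that $\mathbb E_u\min(m_u,1-m_u)\le\eta$. Since $m_u=\mathbb E_{v\sim u}m_v$, concavity and regularity give (b). ∎

We now describe the reduction. Given $\varepsilon\in(0,1)$, choose the parameters in this order.

1. Choose $B$ with $\beta\le\varepsilon/2$.
2. Choose $N$ with $2\gamma d_LLB/(d_1M)\le\varepsilon/2$.
3. Choose $\eta\in(0,1)$ with $\eta\le d_1/\gamma$, with $|\Lambda|d_L\eta\le\varepsilon/2$, and with $(4Ld_LNA_1+2\gamma)\eta$ at most $\varepsilon/2$ times the smallest positive price.

Let $H$ be the graph of Lemma 3 for $M$ and $\eta$.

For $\mathbf n\in\Lambda$ fix a map $z_{\mathbf n}:[M]\to\{0,\dots,L\}$ that takes each value $h\ge1$ exactly $n_h$ times and is $0$ after position $|\mathbf n|$. For $\mathbf n\in Q$, obtain $z_{\mathbf n,h}$ from $z_{\mathbf n}$ by changing the value at position $|\mathbf n|+1$ to $h$. Thus $z_{\mathbf n,h}$ is a rearrangement of $z_{\mathbf n+\mathbf u_h}$. We write $z(\mathbf x)=(z(x_1),\dots,z(x_R))$, and $\mathbf b\wedge\tau$ for the coordinatewise minimum of $\mathbf b$ and $\tau$.

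The graph $G$ has vertex set $\{s,t\}\cup(\mathcal V\times\{0,\dots,L\}^R)$ and four kinds of edges. Parallel edges and loops are allowed.

- **Rigid edges.** For every $\tau\in[L]$ and every vertex $(v,\mathbf b)$, join $(v,\mathbf b)$ to $(v,\mathbf b\wedge\tau)$ with infinite weight and grade $d_\tau$. All other edges have grade $d_L$.
- **Step edges.** For $\mathbf n\in Q$, $h\in[L]$ and $(v,\mathbf x)\in X$, join $(v,z_{\mathbf n}(\mathbf x))$ to $(v,z_{\mathbf n,h}(\mathbf x))$ with weight $a_h/(B^{L-1}|X|)$.
- **Terminal edges.** For $(v,\mathbf x)\in X$, join $(v,z_{\mathbf n}(\mathbf x))$ to $s$ for each $\mathbf n\in Q^-$, and to $t$ for each $\mathbf n\in Q^+$. Each such edge has weight $\gamma/(d_1B^{L-1}|X|)$.
- **Test edges.** For each $\mathbf n\in\Lambda$, add the image of $H$ under $(v,\mathbf x)\mapsto(v,z_{\mathbf n}(\mathbf x))$, with the same weights.

The graph has polynomial size. Its finite weights sum to at most a constant $W$ that depends only on $D$ and $\varepsilon$.

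**Lemma 4.** *In the yes case, $G$ has a feasible allocation of cost at most $1+\varepsilon$.*

**Proof.** Take $\ell$ from Lemma 3(a). Put $\lambda(v,\mathbf b)=b_{\ell(v)}$, $\lambda(s)=0$ and $\lambda(t)=L$. A non-rigid edge whose ends have values $i<j$ gets capacity $d_j$. All other edges get capacity $0$.

The set $\{\lambda\ge\tau\}$ contains $t$ and not $s$. No rigid edge of grade at least $d_\tau$ leaves it, and every non-rigid edge that leaves it has capacity at least $d_\tau$. So every level is served.

The ends of a step edge for $(\mathbf n,h)$ have different values only if $x_{\ell(v)}=|\mathbf n|+1$. This has probability $1/M$, and the values are then $0$ and $h$. The step edges therefore cost $(N/M)\sum_ha_hd_h\le1$.

At each of $s$ and $t$, at most an $LB/M$ fraction of the terminal edges get positive capacity. They cost at most $2\gamma d_LLB/(d_1M)\le\varepsilon/2$. The test edges cost at most $|\Lambda|d_L\eta\le\varepsilon/2$. ∎

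The converse bound also applies to infeasible allocations. This is needed in Section 5.

**Lemma 5.** *In the no case, an allocation on $G$ that serves the set $J$ of levels costs at least $(1-\varepsilon)y(J)$.*

**Proof.** We may assume that $y(J)>0$ and that the cost is at most $\gamma$. For $\tau\in J$, let $f_\tau$ be $0$ on the vertices reachable from $s$ along edges of grade at least $d_\tau$ and capacity less than $d_\tau$, and $1$ elsewhere. Then $f_\tau(s)=0$ and $f_\tau(t)=1$. For $\tau\notin J$ let $f_\tau\equiv0$.

In both cases, every non-rigid edge cut by $f_\tau$ has capacity at least $d_\tau$, and $f_\tau(v,\mathbf b)=f_\tau(v,\mathbf b\wedge\tau)$.

Let $F^v_\tau(\mathbf n)$ be $1$ if $\mathbb E_{\mathbf x}f_\tau(v,z_{\mathbf n}(\mathbf x))>1/2$, and $0$ otherwise. The distribution of $z_{\mathbf n}(\mathbf x)\wedge\tau$ depends only on $p_\tau(\mathbf n)$. So for each $v$, Lemma 2 applies to the functions $F^v_\tau$. Let $\kappa^v$ be the corresponding function $\kappa$.

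The test edges cut by $f_\tau$ weigh at most $\gamma/d_1\le1/\eta$. By Lemma 3(b), for every $\tau$ and every $\mathbf n\in\Lambda$,
$$\Pr_{v,\mathbf x}\big[f_\tau(v,z_{\mathbf n}(\mathbf x))\ne F^v_\tau(\mathbf n)\big]\le\eta.\tag{5}$$
The probability is unchanged if $z_{\mathbf n}$ is replaced by a rearrangement.

Fix $\mathbf n\in Q$ and $h$, and consider the step edge of a random $(v,\mathbf x)$. By (5), with probability at least $1-2L\eta$, every $f_\tau$ takes the values $F^v_\tau(\mathbf n)$ and $F^v_\tau(\mathbf n+\mathbf u_h)$ at its two ends. The edge then has capacity at least $\kappa^v(\mathbf n,h)$. Hence the cost $C_{\rm step}$ of the step edges satisfies
$$C_{\rm step}+2Ld_LNA_1\eta\ \ge\ B^{1-L}\,\mathbb E_v\sum_{\mathbf n\in Q}\sum_ha_h\kappa^v(\mathbf n,h).\tag{6}$$

Let $\phi$ be the fraction of the edges at $s$ with positive capacity, plus the same fraction at $t$. The terminal edges cost $C_{\rm term}\ge\gamma\phi$. For $\tau\in J$, an edge of capacity $0$ at $s$ leads to a vertex with $f_\tau=0$, and one at $t$ leads to a vertex with $f_\tau=1$. So (5) gives
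$$B^{1-L}\,\mathbb E_v\Big(\sum_{\mathbf n\in Q^+}F^v_\tau(\mathbf n)-\sum_{\mathbf n\in Q^-}F^v_\tau(\mathbf n)\Big)\ge1-\phi-2\eta.$$
For $\tau\notin J$ the left side is $0$. Combining this with (2) and (6), and using $y(J)\le\gamma$,
$$(1+\beta)(C_{\rm step}+2Ld_LNA_1\eta)\ge y(J)-\gamma\phi-2\gamma\eta.$$
Therefore
$$(1+\beta)(C_{\rm step}+C_{\rm term})\ge y(J)-(4Ld_LNA_1+2\gamma)\eta\ge(1-\varepsilon/2)\,y(J).$$
Since $\beta\le\varepsilon/2$, the lemma follows. ∎

A feasible allocation has $y(J)=\gamma$. Lemmas 1, 4 and 5 and Theorem 1 therefore give the following theorem.

**Theorem 3.** *Assume the UGC. For every fixed $D$ with $|D|\ge 2$ and every $\varepsilon>0$, graded cut with grades in $D$ has a $\gamma(D)$-approximation and is NP-hard to approximate within $\gamma(D)-\varepsilon$. With unrestricted grades it has an $e$-approximation and is NP-hard to approximate within $e-\varepsilon$.*

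The graph $G$ may have exponentially many paths. To obtain an explicit MISC instance, we unroll it into a constant number of layers.

**Lemma 6.** *For every fixed $T$ one can construct from $G$, in polynomial time, an explicit* MISC *instance $I$ with demands in $D$, ideal levels and $\Delta\le T$, such that*
$$\mathrm{OPT}(G)-2Ld_LW/T\le\mathrm{OPT}(I)\le\mathrm{OPT}(G).$$

**Proof.** Build a directed network with a node $(v,i)$ for every vertex $v$ of $G$ and every $0\le i\le T$. Copy each rigid edge into each layer as two opposite arcs, with its grade. All remaining arcs have grade $d_L$. Add an arc from $(v,i-1)$ to $(v,i)$.

For each non-rigid edge $uv$ of weight $w$ and each $i\in[T]$, add an *element arc* of weight $w/T$ between two new nodes. Add arcs to its tail from $(u,i-1)$ and $(v,i-1)$, and from its head to $(u,i)$ and $(v,i)$.

The elements of $I$ are the element arcs. Each path from $(s,0)$ to $(t,T)$ defines a set, consisting of its element arcs, whose demand is the lowest grade on the path. If several paths define the same set, keep the largest demand. The sets have size at most $T$, so they can be listed in polynomial time. Each level is the path family of a network in which only the element arcs may be cut. It is ideal by the max-flow min-cut theorem.

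A path in the network projects to an $s$-$t$ walk in $G$. So copying a feasible allocation of $G$ to all layers gives a feasible allocation of $I$ with the same cost.

Conversely, a feasible allocation of $I$ consists of allocations $\mathbf c^1,\dots,\mathbf c^T$ on $G$, and its cost is the average of their costs. Let $U_{\tau,i}$ be the set of $v$ such that $(v,i)$ is reachable from $(s,0)$ along arcs of grade at least $d_\tau$ and capacity less than $d_\tau$. These sets increase with $i$, contain $s$, and do not contain $t$. No rigid edge of grade at least $d_\tau$ leaves $U_{\tau,i}$.

In $\mathbf c^i$, raise to $d_L$ the capacity of every non-rigid edge that touches $U_{\tau,i}\setminus U_{\tau,i-1}$ for some $\tau$. Every non-rigid edge leaving $U_{\tau,i-1}$ now has capacity at least $d_\tau$, so the result is feasible for $G$. Each edge is raised for at most $2L$ values of $i$. The average cost thus grows by at most $2Ld_LW/T$. ∎

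Since $W$ is a constant, a constant $T$ makes the error as small as we wish. We have proved the following theorem.

**Theorem 4.** *Assume the UGC. For every fixed $D$ with $|D|\ge2$ and every $\varepsilon>0$ there is a constant $\Delta$ such that* MISC *is NP-hard to approximate within $\gamma(D)-\varepsilon$ on explicit instances with demands in $D$, ideal levels and sets of size at most $\Delta$. Hence, if also* P $\neq$ NP, *the threshold of* MISC *with ideal levels is exactly $e$.*

## 5. CUT PROBLEMS AND CLAUSE DELETION

The graph $G$ has an equivalent directed form. Replace each edge $uv$ by an arc with the same weight and grade between two new nodes. Add arcs of infinite weight and grade $d_L$ from $u$ and $v$ to its tail, and from its head to $u$ and $v$. Costs and served levels are preserved.

Let $I$ be a weighted set cover instance, without demands. Define $I\circ G$ as follows. Each element $v$ is replaced by a copy $G_v$ of $G$, with finite weights multiplied by $w_v$. An allocation on the copies is feasible if, for every $\tau$, the set $V_\tau$ of elements whose copies have level $\tau$ served is a cover of $I$.

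**Lemma 7.** *In the yes case, $\mathrm{OPT}(I\circ G)\le(1+\varepsilon)\mathrm{OPT}(I)$. In the no case, $\mathrm{OPT}(I\circ G)\ge(1-\varepsilon)\gamma\,\mathrm{OPT}(I)$.*

**Proof.** In the yes case, use Lemma 4 on the copies of the elements of an optimal cover. In the no case, Lemma 5 shows that a feasible allocation costs at least
$$(1-\varepsilon)\sum_vw_v\sum_{\tau:\,v\in V_\tau}y_\tau=(1-\varepsilon)\sum_\tau y_\tau w(V_\tau)\ge(1-\varepsilon)\gamma\,\mathrm{OPT}(I).\qquad∎$$

Say that a problem has *gap* $\alpha$ if some polynomial reduction maps a SAT formula to an instance $I$ and a number $\omega>0$, such that $\mathrm{OPT}(I)\le\omega$ if the formula is satisfiable and $\mathrm{OPT}(I)\ge\alpha\omega$ otherwise. Build $I$ and $G$ from the same formula. By Lemma 7, the instances $I\circ G$ then have gap $\alpha\gamma(1-\varepsilon)/(1+\varepsilon)$.

A *terminal cut problem* is specified by a class of patterns of terminal pairs. An instance is an arbitrary edge-weighted graph, or an arbitrary digraph, with one of these patterns placed on its vertices. All paths joining the prescribed pairs must be cut. In the graded version, edges have grades and the demand of a path is its lowest grade. Each level is then an instance of the original problem.

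For such a problem, $I\circ G$ is an instance of the graded version. In the undirected case, replace each edge by a copy of $G$, identifying its ends with $s$ and $t$. In the directed case, use the directed form of $G$, with arcs of infinite weight and grade $d_L$ from the tail of the original arc to $s$ and from $t$ to its head. In both cases a copy can be traversed at level $\tau$ exactly when that level is not served in it. This proves the following theorem.

**Theorem 5.** *If a terminal cut problem has a $\rho$-approximation, then its graded version with grades in $D$ has a $\rho\gamma(D)$-approximation. If it has gap $\alpha$ and the UGC holds, then this graded version has gap $\alpha\gamma(D)-\varepsilon$ for every $\varepsilon>0$.*

Under the UGC, algorithms and gaps match at $12/11$ for three-terminal multiway cut [3, 10, 17], at $k$ for directed multicut with $k$ pairs [16], and at $2$ for directed multiway cut [7, 14, 19]. The graded thresholds are therefore $12e/11$, $ek$ and $2e$.

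To see that the last problem contains FTC, apply the reduction of [7]. Split each vertex $v$ into an arc of weight $w_v$, and give $v$ its own terminal, joined to the tail and from the head of that arc. Each edge $uv$ becomes two arcs, from the head of each end to the tail of the other, whose grade is the demand of $uv$. All other arcs have the top grade, and only the vertex arcs have finite weight.

We turn to clause deletion. A clause has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals, where $p+q\ge1$ and variables may repeat. The type is *positive* if $q=0$, *negative* if $p=0$, and *mixed* otherwise. An implication has type $(1,1)$.

For a finite set $\Gamma$ of types, $\Gamma$*-deletion* asks for a minimum weight set of clauses whose removal makes a formula satisfiable. This is set cover, with the unsatisfiable subformulas as the sets. In the graded version each clause has a grade, and the demand of a subformula is its lowest grade. FTC and MISC with bounded $\Delta$ are special cases. The elements become negative unit clauses of top grade, and each set becomes a positive clause of infinite weight whose grade is its demand.

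If $\Gamma$ has no positive type or no negative type, the optimum is always $0$. The next theorem covers all other cases. Its statements without grades are known, and follow the classification of Khanna et al. [11].

**Theorem 6.** *Assume the UGC and* P $\ne$ NP. *Let $\Gamma$ contain a positive and a negative type.*

*(i) Suppose that $\Gamma$ contains a mixed type with at least three literals, or both a positive and a negative type with at least two literals each. Then $\Gamma$-deletion has no constant approximation ratio, with or without grades.*

*(ii) Otherwise, let $k$ be the largest length of a type in $\Gamma$ that is not mixed. Then $\Gamma$-deletion has threshold $k$. Its graded version has threshold $k$ if $(1,1)\notin\Gamma$, and threshold $ek$ if $(1,1)\in\Gamma$.*

**Proof.** Repeating variables gives unit clauses of both signs.

In case (i), the first alternative expresses Horn 3-SAT deletion or its mirror image, using auxiliary variables. The second expresses the constraint $x\ne y$, and thus minimum uncut. Under the UGC neither problem has a constant ratio [8, 13].

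In case (ii), we may assume by symmetry that the negative clauses are units. The lower bound $k$, with or without grades, is trivial for $k=1$. For $k\ge2$ it is that of vertex cover in $k$-uniform hypergraphs, which has gap $k-\varepsilon$ [14].

*Upper bound without grades.* Solve the linear program with variables $x_i\in[0,1]$ in which, per unit of weight,

- the negative unit clause on $i$ costs $x_i$,
- the implication $i\to j$ costs $\max(0,x_i-x_j)$,
- a positive clause costs $\max(0,1-\sum x_i)$, summed over its distinct variables.

Choose $\theta$ uniformly in $(0,1/k)$ and make $i$ true if $x_i\ge\theta$. Each clause is violated with probability at most $k$ times this cost. Only polynomially many values of $\theta$ need to be tried.

*Grades without implications.* A minimal unsatisfiable subformula consists of one positive clause and between $1$ and $k$ negative unit clauses. So (LP), written for these sets, has polynomial size. Solve it and choose $\theta$ uniformly in $(0,1/k)$. A negative clause $C$ gets the largest capacity $d_\tau$ with $x_{C\tau}\ge\theta$. A positive clause $C$ gets the largest capacity $d_\tau$ with $x_{C\tau}>1-k\theta$. The capacity is $0$ if there is no such $\tau$.

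Consider a set of demand $d_\tau$. If all its negative clauses have $x_{C\tau}<\theta$, then its positive clause has $x_{C\tau}>1-k\theta$. So the allocation is feasible. Each clause reaches capacity $d_\tau$ with probability at most $kx_{C\tau}$. Trying all relevant values of $\theta$ gives ratio $k$.

*Grades with implications.* Theorem 1 gives ratio $ek$. For the lower bound, let $I$ be a vertex cover instance in a $k$-uniform hypergraph, with gap $k-\varepsilon$. For $k=1$, let $I$ be a single set with one element, which has gap $1$.

Take the directed form of each copy $G_v$. Make each node a variable, and make each arc an implication with the same weight and grade. Add the following clauses, with infinite weight and grade $d_L$: the negation of the node $t$ of each copy, and, for each set of $I$, the disjunction of the nodes $s$ of its elements.

At level $\tau$, the remaining clauses of a copy can be satisfied with its node $s$ true exactly when level $\tau$ is served in that copy. They can always be satisfied by making all its nodes false. So this graded formula is the instance $I\circ G$. Lemmas 1 and 7 give every gap below $ek$. ∎
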